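\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\tr{\tilde\rho}
\def\tc{\tilde c}

\begin{document}

\title{On Consumption versus Discount Rate:\\ Sharp Bounds and Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper asks how far one can extend the finding of Pirvu and Zhang that a higher discount rate leads to higher consumption. We first take a constant discount rate, a finite horizon, and a utility $U$ with relative risk aversion bounded away from zero and infinity. Initial consumption is nondecreasing in the discount rate, in all arbitrage-free markets with finite dual value, if and only if $U$ is of CRRA type. For other utilities, a rise in the discount rate multiplies the marginal utility of initial consumption by at most an explicit constant $K(U)$. When $\log(cU'(c))$ is unbounded, markets with four regimes and one stock jump show that this constant is best possible. We then let the discount rate follow a Markov chain in a Black--Scholes market. We find exactly the chains for which proportional subgame perfect consumption is ordered like the discount rates, for all CRRA utilities and all ordered rates. Every two-state chain qualifies. No irreducible birth-death chain with three or more states does.

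\section{Introduction}

An impatient investor is expected to consume more today than a patient one with the same wealth. In Merton's model \cite{Mer} this can be read from the closed form solution. It holds for general utilities in complete markets as well, because the multiplier of the budget constraint in the solution of \cite{CH,KLS} falls when the discount rate rises.

Pirvu and Zhang \cite{PZ11} studied this relationship when the discount rate switches with a Markov chain, using the subgame perfect strategies of \cite{EP}. They obtained monotonicity for CRRA utility with a constant discount rate, and for logarithmic utility with two regimes. Their numerical experiments suggested that the second result extends to power utilities. The later paper \cite{PZ14} gives a numerical example in which the ordering is lost because the interest rate switches too. We keep the investment opportunities the same on both sides of every comparison and determine how far the two results extend.

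Our first goal is to measure the failure of monotonicity for a constant discount rate. Let the relative risk aversion of $U$ lie in $[a,b]\subset(0,\infty)$, and put
\begin{equation}\label{K}
K(U)\triangleq\inf_{\theta\ge0}\ \sup_{c,\tc>0}\ \frac{U'(\tc)}{U'(c)}\Big(1+\theta-\theta\,\frac c{\tc}\Big).
\end{equation}
In every arbitrage-free market with finite dual value, raising the discount rate multiplies the marginal utility of initial consumption by at most $K(U)$. If $\log(cU'(c))$ is unbounded, we construct markets that come arbitrarily close to this bound. This gives the exact worst case for every range $[a,b]$. For the range $[1,10]$, the less patient investor can consume about $37\%$ less than the more patient one, and no larger shortfall is possible. A second construction gives a reversal for every non-CRRA utility in our class, including those for which $\log(cU'(c))$ is bounded.

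The extremal market works as follows. The stock is nearly wiped out in a regime where wealth matters only for distant consumption. The patient investor therefore avoids the stock. The impatient one cares little about that regime and buys it. This exposes her to risk in the near future, against which she saves.

Our second goal is to settle the regime-switching question for CRRA utilities in a Black--Scholes market. We prove the ordering suggested in \cite{PZ11} for two regimes. With more regimes, it holds for all CRRA utilities and all ordered discount rates exactly when each jump rate depends only on the destination and the direction of the jump.

The closest earlier ideas come from the theory of incomplete markets. Kramkov and S\^irbu \cite{KS} showed that an additional unit of capital can lower optimal wealth in some states. The weights $\xi_j$ in Appendix C are the one-period form of their derivative of optimal wealth. Beiglb\"ock, Muhle-Karbe and Temme \cite{BMT} destroyed a comparison between risk aversions by adding a state of small probability, and we use that device in the same appendix. For CRRA utility, monotonicity in a constant discount rate follows from homogeneity and is not new; see \cite{Nutz} for power utility in semimartingale markets. Bounds on the variation of risk aversion also govern the law of demand \cite{Quah}, and concavity of consumption functions characterizes HARA utility \cite{Toda}. To our knowledge, the sharp constant, the necessity of CRRA utility and the characterization of the chains are new.

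Section 2 sets up the model and Section 3 states the results for a constant discount rate. Section 4 evaluates the sharp constant. Section 5 treats switching discount rates. All proofs are in the appendix.

\section{The Model}

\subsection{The Financial Market}

We work on a filtered probability space with the usual conditions, trivial $\mathcal F_0$ and a finite horizon $T$. The bank account is $B(t)=\exp\int_0^t r(u)\,du$, where $r$ is bounded and progressively measurable. The vector $S$ of discounted stock prices is a semimartingale with an equivalent local martingale measure. Our extremal examples have a much simpler form.

\begin{definition}
A four-state market is driven by a homogeneous Markov chain $J$ on $\{0,1,2,3\}$, which starts at $0$ and is absorbed in each of the other states. The interest rate is $r(t,J(t))$, with each $r(\cdot,j)$ deterministic and continuous. There is one stock, with discounted price $s_{J(t)}$, where $s_0=1$ and $s_1,s_2,s_3>0$.
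\end{definition}

Thus the Brownian noise in the stock of \cite{PZ11} is replaced by a jump at the change of regime.

\subsection{Investment-consumption strategies and wealth processes}

A predictable $S$-integrable holding $\eta$ and an optional consumption rate $c\ge0$ generate the wealth $X$ given by
\[
\frac{X(t)}{B(t)}=x+\int_0^t\eta\,dS-\int_0^t\frac{c(u)}{B(u)}\,du .
\]
The strategy is admissible if $X\ge0$. We write $c(T)\triangleq X(T)$ and let $\kappa$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$.

\begin{assumption}\label{AU}
The utility $U\in C^2(0,\infty)$ satisfies $U'>0$ and
\[
0<a\le R(c)\triangleq-\frac{cU''(c)}{U'(c)}\le b<\infty .
\]
\end{assumption}

We write $I\triangleq(U')^{-1}$ and $w(c)\triangleq cU'(c)$. The utility is of CRRA type if $R$ is constant.

\subsection{The Risk Criterion}

For a constant discount rate $\rho>0$ and wealth $x>0$, let
\[
V(x,\rho)\triangleq\sup\ \E\int e^{-\rho t}U(c(t))\,\kappa(dt),
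\]
the supremum being over admissible strategies. This is the criterion of \cite{PZ11}, with utility from consumption and from final wealth. Put $U^*(y)\triangleq\sup_{c>0}\{U(c)-cy\}$.

\begin{assumption}\label{AM}
The dual value is finite. That is, for all $y,\rho>0$ some equivalent local martingale measure has a density process $Z$ with
$\E\int [U^*(ye^{\rho t}Z(t)/B(t))]^+\kappa(dt)<\infty$.
\end{assumption}

Both assumptions are in force throughout. The second holds when some density is bounded away from zero, as it is in all our examples for a constant discount rate.

By \cite[Theorem 2.3]{Mos}, the function $V(\cdot,\rho)$ is finite, strictly concave and continuously differentiable, and there is a unique optimal consumption $c>0$. Moreover, every $c'$ admissible from $x$ satisfies
\begin{equation}\label{foc}
\E\int e^{-\rho t}U'(c)\,c'\,d\kappa\ \le\ \E\int e^{-\rho t}U'(c)\,c\,d\kappa\ =\ xV_x(x,\rho).
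\end{equation}
The optimal consumption has a version which is right-continuous on $[0,T)$ (Section \ref{init}), and its value at time zero is
\[
C(x,\rho)\triangleq I(V_x(x,\rho)).
\]

\section{The Main Result}

\subsection{The largest reversal}

A reversal occurs when $\tr>\rho$ and $C(x,\tr)<C(x,\rho)$. Our central theorem determines how large it can be.

\begin{theorem}\label{main}
Let $K(U)$ be given by \eqref{K}.
\begin{enumerate}
\item[(i)] In every market, for all $x>0$ and $\tr>\rho>0$,
\[
U'(C(x,\tr))\le K(U)\,U'(C(x,\rho)).
\]
\item[(ii)] Suppose that $\log w$ is unbounded. Let $\rho>0$ and $1\le K'<K(U)$. Then there are $\tr>\rho$, a horizon $T$, a wealth $x$ and a four-state market in which
\[
U'(C(x,\tr))>K'\,U'(C(x,\rho)).
\]
Here $C(x,\rho)$ can be taken arbitrarily small.
\item[(iii)] If $w$ takes every value in $(0,\infty)$, then (ii) holds with any prescribed $\tr>\rho$.
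\item[(iv)] If $\log w$ is unbounded on $[1,\infty)$, then (ii) holds, for a suitable $\tr$, with an interest rate that is never below $\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. The hypothesis of (ii) holds for every utility that is bounded above or bounded below. Those of (iii) and (iv) hold when $a>1$ or $b<1$.

The worst case over a range of risk aversion has a closed form. Let
\[
H(R)\triangleq(1+R)\log(1+R)-R\log R .
\]
For $a<b$, define $\theta_*\in(a,b)$ and $K(a,b)>1$ by
\begin{equation}\label{Kab}
\log\Big(1+\frac1{\theta_*}\Big)=\frac{H(b)-H(a)}{b-a},\qquad
K(a,b)\triangleq\frac{a^a(1+\theta_*)^{1+a}}{\theta_*^{\,a}(1+a)^{1+a}} .
\end{equation}
Equivalently, $\log K(a,b)$ is the largest gap between the concave function $H$ and its chord over $[a,b]$.

\begin{corollary}\label{range}
Fix $0<a<b$ and $\rho>0$. Over all utilities with $a\le R\le b$, all markets, and all $T$, $x$ and $\tr>\rho$,
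\[
\inf\frac{C(x,\tr)}{C(x,\rho)}=K(a,b)^{-1/a}.
\]
Four-state markets suffice, together with any one such utility having $R=a$ near zero and $R=b$ near infinity.
\end{corollary}

The proof is in Appendix B.

\subsection{CRRA Utility}

The next result needs no condition on $w$. It shows that, if the market is unrestricted, Lemma 5.1 of \cite{PZ11} extends to no further utility in our class.

\begin{theorem}\label{crra}
The function $C(x,\cdot)$ is nondecreasing for every market, horizon and wealth if and only if $U$ is of CRRA type. For any other $U$, there is a market with one stock and finitely many scenarios in which $\partial C/\partial\rho<0$ at some $(x,\rho)$.
\end{theorem}

The proof is in Appendix C.

\begin{remark}
The examples are worst cases, and their interest rates have short spikes. The example behind Theorem \ref{crra} also uses a large discount rate, a short horizon and possibly negative interest rates. When $\log w$ is bounded and $U$ is not logarithmic, the best constant in Theorem \ref{main}(i) lies in $(1,K(U)]$. We do not determine it.
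\end{remark}

\section{Numerical Analysis}

The table evaluates \eqref{Kab}. Its last column is the worst ratio of the impatient investor's initial consumption to that of the patient investor.

\begin{center}
\begin{tabular}{c|ccc}
$[a,b]$&$\theta_*$&$K(a,b)$&$K(a,b)^{-1/a}$\\ \hline
$[2,4]$&2.900&1.045&0.978\\
$[2,10]$&5.065&1.288&0.881\\
$[1/2,2]$&1.124&1.124&0.792\\
$[1,10]$&4.099&1.586&0.631
\end{tabular}
\end{center}

In the limiting market for the last row, the stock gains $61\%$, loses $12\%$, or loses everything. The risk-neutral probabilities are $0.408$, $0.389$ and $0.203$. The patient investor holds only the bank account, and the impatient one holds only the stock.

Since $H''(R)=-1/(R(1+R))$, we have $\log K(a,b)\sim(b-a)^2/(8a(1+a))$ as $b\downarrow a$. So reversals are of second order near a CRRA utility. On the other hand $K(a,b)\to\infty$ as $b\to\infty$, because $H$ is unbounded and sublinear.

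\section{Consumption versus Regime-Switching Discount Rate}

We now return to the time inconsistent investor of \cite{PZ11}. The market is Black--Scholes, with constant interest rate $r$, excess return $\mu$ and volatility $\sigma>0$. An independent Markov chain $J$ on $\{1,\dots,n\}$ has generator $\Lambda=[\lambda_{ij}]$. In state $k$ the investor discounts the whole future at the rate $\rho_k>0$. The utility is $U(c)=c^\gamma/\gamma$ with $\gamma<1$, read as $\log c$ when $\gamma=0$.

A proportional strategy invests a fraction $\pi_i(\tau)$ of wealth in the stock and consumes at $C_i(\tau)>0$ times wealth. Here $i$ is the current state, $\tau=T-t$, and both functions are continuous. Following \cite{EP,PZ11}, the strategy is subgame perfect if, at any $t<T$ and in any state, using other constant fractions on $[t,t+\epsilon]$ raises the current criterion by at most $o(\epsilon)$. Put $\beta\triangleq\gamma r+\gamma\mu^2/(2\sigma^2(1-\gamma))$.

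\begin{lemma}\label{system}
There is exactly one proportional subgame perfect strategy. It is given by $\pi_i=\mu/(\sigma^2(1-\gamma))$ and $C_i=g_{ii}^{-1/(1-\gamma)}$, where
\begin{equation}\label{ode}
\dot g_{ki}=C_i^\gamma+(\beta-\rho_k-\gamma C_i)g_{ki}+\sum_j\lambda_{ij}g_{kj},\qquad g_{ki}(0)=1 .
\end{equation}
Moreover, $\rho_k\le\rho_l$ implies $g_{ki}\ge g_{li}$.
\end{lemma}

The proof is in Appendix D. The function $g_{ki}$ measures the value of being in state $i$, as judged with the rate $\rho_k$.

\begin{remark}
The system in \cite{PZ11} couples only the diagonal functions $g_{ii}$. It describes a time consistent investor with discount factor $\exp(-\int\rho_{J(u)}du)$. Off-diagonal functions were introduced, for two states, in \cite{PZ14}. We derive \eqref{ode} directly from the criterion.
\end{remark}

For $\gamma=0$, the solution $g_{ki}$ does not depend on $i$ and is strictly decreasing in $\rho_k$ for $\tau>0$. So logarithmic consumption is ordered like the discount rates for every chain. Power utilities behave differently.

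\begin{theorem}\label{chain}
For a generator $\Lambda$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $\gamma<1$ and all $0<\rho_1<\dots<\rho_n$, we have $C_1<\dots<C_n$ on $(0,T]$.
\item[(b)] $\lambda_{ij}=\lambda_{i+1,j}$ whenever $i<n$ and $j\notin\{i,i+1\}$.
\end{enumerate}
If (b) fails, then either for every $\gamma\in(0,1)$ or for every $\gamma<0$ there are ordered discount rates with $C_{i+1}(\tau)<C_i(\tau)$ for some $i$ and $\tau$. For an irreducible birth-death chain with $n\ge3$, this is so for every $\gamma\ne0$.

Finally, let $n=3$ and fix $\gamma\neq0$, $\tau\in(0,T]$ and $\rho_1<\rho_2$. Then $C_2(\tau)/C_1(\tau)$ can be made arbitrarily small by the choice of $\rho_3>\rho_2$ and an irreducible $\Lambda$.
\end{theorem}

The proof is in Appendix E. Condition (b) is vacuous for $n=2$, so the theorem proves the ordering observed numerically in \cite{PZ11}.

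\section{Appendix}

\subsection{The initial consumption rate}\label{init}

Let $(\eta,c)$ be optimal. Under a martingale measure, $X/B$ is a nonnegative supermartingale with positive final value. Hence $\inf_tX(t)>0$ a.s. Let $F(t)$ be the right-continuous version of $\E[\int_{[t,T]}e^{-\rho u}w(c(u))\kappa(du)\mid\mathcal F_t]$.

Take a bounded optional $\phi$ such that $\int_0^T|\phi|c/X\,dt$ is bounded, and put $G(t)=\exp(-\epsilon\int_0^t\phi c/X\,du)$. For small $|\epsilon|$, the strategy $(G\eta,(1+\epsilon\phi)Gc)$ is admissible, with wealth $GX$. By \eqref{foc} and Assumption \ref{AU} we may differentiate its expected utility at $\epsilon=0$. This gives
\[
\E\int_0^T\phi\,c\,\Big(e^{-\rho t}U'(c)-\frac FX\Big)dt=0 .
\]
By localization, $c=I(e^{\rho t}F/X)$ almost everywhere. The right side is right-continuous, and by \eqref{foc} it equals $C(x,\rho)$ at $t=0$.

\subsection{Two operations on markets}

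In this subsection $\rho$ is fixed, $\rho'$ is a variable discount rate, and all values are discounted to time zero.

\medskip\noindent{\it Deterministic phases.}
Suppose that on $[t_0,t_1]$ no information arrives, $S$ is constant and $r$ is deterministic. Put $D(t)=B(t_0)/B(t)$. Let $\X^+(\cdot,\rho')$ be the inverse of the marginal value of wealth at the end of the phase. For $t_1=T$ it is $I(ye^{\rho'T})$. With marginal value $y$ at $t_0$, the optimal consumption is $I(yD(t)e^{\rho't})$. So the inverse of the marginal value at $t_0$ is
\begin{equation}\label{phase}
\X(y,\rho')=\int_{t_0}^{t_1}D(t)I(yD(t)e^{\rho't})\,dt+D(t_1)\X^+(yD(t_1),\rho').
\end{equation}

Any positive $C^1$ path $c$ can be made optimal for the rate $\rho$. Indeed, set
\begin{equation}\label{rate}
r=\rho+R(c)\,\dot c/c,\qquad y=e^{-\rho t_0}U'(c(t_0)).
\end{equation}
Then $yD(t)=e^{-\rho t}U'(c(t))$, and $c$ is optimal from the wealth
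\begin{equation}\label{wealth}
x=\frac Yy,\qquad Y=\int_{t_0}^{t_1}e^{-\rho t}w(c(t))\,dt+y^+\X^+(y^+,\rho),\qquad y^+=e^{-\rho t_1}U'(c(t_1)).
\end{equation}

\begin{lemma}\label{smooth}
Let $\bar c$ be a positive step function on $[t_0,t_1]$, with any positive value at $t_1$, and let $x>0$. For all small $\delta>0$ there is a $C^1$ path which satisfies \eqref{wealth} and equals $\bar c$ at $t_1$ and outside a set of length $\delta$. These paths stay in one compact subset of $(0,\infty)$. If $\bar c$ is nondecreasing and $x$ is small, they can be chosen so that $r\ge\rho$.
\end{lemma}

\noindent Proof: Give the path an initial value $u$. Replace each jump, including the one from $u$, by a short monotone smooth transition, depending continuously on $u$. As $\delta\to0$, $Y$ tends to its value $\bar Y$ for $\bar c$, locally uniformly in $u$. The limiting wealth $e^{\rho t_0}\bar Y/U'(u)$ increases continuously from $0$ to $\infty$. The intermediate value theorem therefore gives a suitable $u$, close to the solution of $e^{\rho t_0}\bar Y/U'(u)=x$. For small $x$ this $u$ is below $\min\bar c$. A nondecreasing $\bar c$ then gives a nondecreasing path, and $r\ge\rho$ by \eqref{rate}.\hfill$\square$

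\medskip\noindent{\it Switches.}
Suppose that regime $j\in\{1,2,3\}$ is drawn with probability $p_j>0$, that the stock then has the instantaneous return $z_j>-1$, and that the continuation value is $V_j$. Let the $z_j$ take both signs. The value just before the switch is
\begin{equation}\label{switch}
\bar V(x)=\max_\pi\sum_jp_jV_j(x+\pi z_j).
\end{equation}
Our $V_j$ are strictly concave and satisfy the Inada conditions, and $\bar V$ inherits both properties. The maximizer is characterized by the first of the equations
\begin{equation}\label{sfoc}
\sum_jp_jz_jV_j'(x+\pi z_j)=0,\qquad \bar V'(x)=\sum_jp_jV_j'(x+\pi z_j).
\end{equation}

\subsection{A. Proof of Theorem \ref{main}}

Let $K_\theta$ denote the supremum in \eqref{K}. Clearly $K_\theta\ge1$.

\medskip\noindent{\it The upper bound.}
Take $\theta$ with $K_\theta<\infty$. Let $c$ and $\tc$ be optimal from $x$ for $\rho$ and $\tr$. Since $e^{-\tr t}\le e^{-\rho t}$,
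\[
e^{-\tr t}U'(\tc)\big((1+\theta)\tc-\theta c\big)\le K_\theta\,e^{-\rho t}U'(c)\,\tc .
\]
Integrate against $\kappa$ and take expectations. By \eqref{foc} for $\tr$, the left side is at least $xV_x(x,\tr)$. By \eqref{foc} for $\rho$, the right side is at most $K_\theta\,xV_x(x,\rho)$. This proves (i). We prove (ii)--(iv) in four steps.

\medskip\noindent{\it Step 1: the target returns.}
For $c,\tc>0$ put $s=\tc/c$ and $m=U'(\tc)/U'(c)$, and consider the line $\ell(\theta)=m+\theta m(1-1/s)$.

If $s>1$, the line increases and $\ell(0)<1\le K'$. It is at most $K'$ exactly for $\theta\le\theta^+(\ell)$, where $\theta^+(\ell)>0$. If $s<1$, the line decreases, and it is at most $K'$ exactly for $\theta\ge\theta^-(\ell)$. If $s=1$, it equals $1$.

If we had $\sup\theta^-\le\inf\theta^+$, the choice $\theta=\inf\theta^+$ would give $K(U)\le K'$. Hence some increasing line and some decreasing line both exceed $K'$ at a common point. Denote their data by $(c_1,s_1^*,m_1^*)$ and $(c_2,s_2^*,m_2^*)$. Their convex combination with zero slope is a constant larger than $K'$. So there are $\nu_1,\nu_2>0$ with sum one and
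\[
\sum_{j=1}^2\nu_jm_j^*(1-1/s_j^*)=0,\qquad \sum_{j=1}^2\nu_jm_j^*>K' .
\]
Put $(s_3^*,m_3^*)=(0,0)$, $q_j^*=\nu_j/s_j^*$ for $j=1,2$, and
\[
q_3^*=1-q_1^*-q_2^*=\sum_{j=1}^2\nu_j(1-m_j^*)(1-1/s_j^*)>0 .
\]
Then $(q,s,m)=(q^*,s^*,m^*)$ satisfies
\begin{equation}\label{lin}
\sum_{j=1}^3q_j=1,\quad\sum_{j=1}^3q_j(s_j-1)=0,\quad\sum_{j=1}^3q_jm_j(s_j-1)=0,\quad\sum_{j=1}^3q_jm_j>K' .
\end{equation}

The three equations form a nonsingular linear system for $q$. Indeed, the second row ends in $-1$, while the third is nonzero and ends in $0$. Their common kernel is therefore spanned by $q^*$, whose entries have sum one. Consequently, \eqref{lin} has a strictly positive solution $q$ for every $(s,m)$ close to $(s^*,m^*)$.

\medskip\noindent{\it Step 2: three deterministic markets.}
Write $\Delta=\tr-\rho$ and $\Sigma(c,m)=I(mU'(c))/c$. This function is continuous and decreasing in $m$, and
\begin{equation}\label{Sig}
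\Sigma(c,m)\le\max\{m^{-1/a},m^{-1/b}\}.
\end{equation}
Consider a deterministic market on $[0,T]$ in which the $\rho$-investor with wealth $x$ follows the path $c$ and has marginal value $y$. By \eqref{phase}, the $\tr$-investor has marginal value $my$ at the wealth $sx$, where
\begin{equation}\label{s}
s=\int\Sigma(c(t),me^{\Delta t})\,P_c(dt),\qquad
P_c(dt)=\frac{e^{-\rho t}w(c(t))\,\kappa(dt)}{\int e^{-\rho u}w(c(u))\,\kappa(du)} .
\end{equation}
Given $\epsilon\in(0,1)$, we look for $\Delta$, a horizon $T\ge2/(\epsilon\Delta)$ and step paths $c^1,c^2,c^3$ such that
\begin{align}
P_{c^j}\{t:\ c^j(t)=c_j,\ \Delta t\le\epsilon\}&>1-\epsilon\qquad(j=1,2),\label{near}\\
P_{c^3}\{t:\ \Delta t\ge1/\epsilon\}&>1-\epsilon .\label{far}
\end{align}

If $\inf w=0$, then \eqref{near} can be met for any $\Delta$ and any such $T$. Let $c^j=c_j$ up to time $\epsilon/\Delta$, and then move to a level where $w$ is small enough. If $\sup w=\infty$, then \eqref{far} can be met in the same way. Let $c^3=1$ before time $1/(\epsilon\Delta)$, and then move to a level where $w$ is large enough. So under the hypothesis of (iii), $\Delta$ may be prescribed.

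Either condition alone suffices if $\Delta$ is free. For fixed $T$, a constant path satisfies \eqref{far} when $\Delta$ is large. The constant path $c_j$ satisfies \eqref{near} when $\Delta$ is small and $T=2/(\epsilon\Delta)$. This covers (ii). Under the hypothesis of (iv), one of the two conditions holds along levels tending to infinity, so all three paths can be taken nondecreasing.

Put $m_1=m_1^*$, $m_2=m_2^*$ and $m_3=\epsilon^{a/2}$, and define $s_j$ by \eqref{s}. As $\epsilon\to0$, \eqref{Sig} and \eqref{near} give $s_j\to\Sigma(c_j,m_j^*)=s_j^*$ for $j=1,2$. For small $\epsilon$, \eqref{Sig} and \eqref{far} give
\[
0<s_3\le\epsilon^{1/2}+(\epsilon^{a/2}e^{1/\epsilon})^{-1/b}\longrightarrow0 .
\]
Fix $\epsilon$ so small that Step 1 applies on a neighborhood of $(s,m)$. Next fix a small $x$, and smooth the three paths by Lemma \ref{smooth}. This changes the $s_j$ as little as we wish.

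We obtain three deterministic markets with continuous interest rates $r_j$, and $r_j\ge\rho$ in case (iv). Their values $V_j$ and $\tilde V_j$ for the two discount rates satisfy
\begin{equation}\label{match}
\tilde V_j'(s_jx)=m_jV_j'(x),
\end{equation}
and \eqref{lin} holds with some $q>0$. By \eqref{wealth}, $xV_j'(x)$ is close to a positive number that does not depend on $x$. So all the $V_j'(x)$ can be made arbitrarily large.

\medskip\noindent{\it Step 3: an immediate switch.}
In \eqref{switch} take $z_j=s_j-1$ and $p_j=yq_j/V_j'(x)$, with $y$ chosen so that $\sum_jp_j=1$. The second equation of \eqref{lin} shows that $\pi=0$ is optimal for the $\rho$-investor. By \eqref{sfoc} her marginal value is $y$, and $y\ge\min_jV_j'(x)$. The third equation and \eqref{match} show that $\pi=x$ is optimal for the $\tr$-investor. Her marginal value is
\[
\sum_jp_j\tilde V_j'(s_jx)=y\sum_jq_jm_j>K'y .
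\]

\medskip\noindent{\it Step 4: the Markov chain.}
Consider the four-state market with $\lambda_{0j}=\lambda p_j$, $r(t,0)=\rho$, $r(t,j)=r_j(t)$ and prices $s_j$. Replacing $p$ by $q$ gives a martingale measure whose density is bounded away from zero. So Assumption \ref{AM} holds.

Fix either discount rate and any initial wealth $x'$. Let $V^\lambda(x')$ be the value and let $\zeta$ be the jump time of the chain. Define $\bar V(t,\cdot)$ by \eqref{switch}, with the three deterministic markets started at time $t$. This function is continuous on $[0,T]\times(0,\infty)$ and increasing in wealth.

Before $\zeta$, wealth at time $t$ is at most $x'e^{\rho t}$, and total consumption is at most $x'e^{\rho T}$. For each $\delta>0$ there is $M_\delta\ge0$ with $U(c)\le M_\delta+\delta c$ for all $c$. Therefore
\[
V^\lambda(x')\le\frac{M_\delta}\lambda+\delta x'e^{\rho T}+\E\big[\bar V(\zeta,x'e^{\rho\zeta})1_{\{\zeta\le T\}}\big]+O(e^{-\lambda T}).
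\]
Consuming the interest $\rho x'$ until $\zeta$, while holding the maximizer in \eqref{switch}, gives
\[
V^\lambda(x')\ge\E\big[\bar V(\zeta,x')1_{\{\zeta\le T\}}\big]-O(1/\lambda).
\]
Hence $V^\lambda\to\bar V(0,\cdot)$ pointwise as $\lambda\to\infty$. These functions are concave and differentiable, so their derivatives converge too. For large $\lambda$, Step 3 gives $V_x(x,\tr)>K'V_x(x,\rho)$. Since $y$ can be arbitrarily large, $C(x,\rho)$ can be arbitrarily small.\hfill$\square$

\subsection{B. Proof of Corollary \ref{range}}

Put $v=c/\tc$. Assumption \ref{AU} gives $U'(\tc)/U'(c)\le\max\{v^a,v^b\}$. For $R,\theta>0$, the function $v^R(1+\theta-\theta v)$ is largest at $v=R(1+\theta)/(\theta(1+R))$. Its maximum is
\[
\frac{R^R(1+\theta)^{1+R}}{\theta^R(1+R)^{1+R}}=e^{d(R,\theta)},\qquad
d(R,\theta)\triangleq H(\theta)+H'(\theta)(R-\theta)-H(R).
\]
Therefore
\begin{equation}\label{Kd}
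\log K_\theta\le\max\{d(a,\theta),d(b,\theta)\}.
\end{equation}
The function $d(R,\cdot)$ decreases on $(0,R]$ and increases on $[R,\infty)$. So the right side of \eqref{Kd} is smallest where its two terms agree, that is, where the tangent to $H$ is parallel to the chord. This point is $\theta_*$, and $K(U)\le K(a,b)$.

If $C(x,\tr)<C(x,\rho)$, Theorem \ref{main}(i) now gives
\begin{equation}\label{ratio}
\Big(\frac{C(x,\rho)}{C(x,\tr)}\Big)^a\le\frac{U'(C(x,\tr))}{U'(C(x,\rho))}\le K(a,b).
\end{equation}

Suppose that $R=a$ near zero and $R=b$ near infinity. For every $v$, both $v^a$ and $v^b$ occur as values of $U'(\tc)/U'(c)$. So \eqref{Kd} is an equality, $K_0=\infty$, and $K(U)=K(a,b)$. At least one of $a,b$ differs from $1$, so $\log w$ is unbounded. Apply Theorem \ref{main}(ii) with $C(x,\rho)$ so small that $R=a$ below it. The first inequality in \eqref{ratio} is then an equality, and the second is as close to one as we wish.\hfill$\square$

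\subsection{C. Proof of Theorem \ref{crra}}

If $R\equiv a$, then \eqref{Kd} with $\theta=a=b$ gives $K(U)=1$, and Theorem \ref{main}(i) applies. From now on, let $R(c_1)>R(c_2)$ for some $c_1,c_2$.

Put $\psi=w/R=(U')^2/|U''|$. This function is not constant. Otherwise $1/U'$ would be affine and would vanish at zero, so $U$ would be logarithmic.

We build a market backwards from $T$, alternating deterministic phases with switches at fixed dates. By \eqref{phase}, \eqref{sfoc} and the implicit function theorem, at each stage $V_x$ is $C^1$ in wealth and discount rate, and $V_{xx}<0$. Derivatives in the discount rate are taken with the market held fixed. With $\X$ the inverse of $V_x$, define
\[
Y=y\X,\qquad Q=-y^2\X_y,\qquad N=-y\X_\rho,\qquad \Gamma=Y/Q .
\]
At wealth $1$ we have
\begin{equation}\label{der}
V_x=Y,\qquad V_{xx}=-\Gamma Y,\qquad V_{x\rho}=-\Gamma N .
\end{equation}
So it suffices to obtain $N<0$ at time zero.

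\medskip\noindent{\it Step 1: the effect of the two operations.}
At time $T$ we have $(Y,Q,N)=e^{-\rho T}(w,\psi,T\psi)$, evaluated at $c(T)$. Differentiating \eqref{phase} shows that a phase with optimal path $c$ adds to $(Y,Q,N)$ the vector
\begin{equation}\label{add}
\int_{t_0}^{t_1}e^{-\rho t}\big(w(c),\psi(c),t\psi(c)\big)\,dt .
\end{equation}

Next consider a switch between three markets, each taken at wealth $1$. Let $q>0$ be a probability vector with $\sum_jq_jz_j=0$, and take $p_j$ proportional to $q_j/Y_j$. Then $\pi=0$ is optimal at wealth $1$. Put
\[
\xi_j=1-z_j\,\frac{\sum_lq_l\Gamma_lz_l}{\sum_lq_l\Gamma_lz_l^2}.
\]
Differentiating \eqref{sfoc} gives $\bar V_{xx}=\sum_jp_j\xi_jV_{j,xx}$ and $\bar V_{x\rho}=\sum_jp_j\xi_jV_{j,x\rho}$. By \eqref{der},
\begin{equation}\label{glue}
Y=\sum_jp_jY_j,\qquad\Gamma=\sum_jq_j\Gamma_j\xi_j=\sum_jq_j\Gamma_j\xi_j^2,\qquad N=\frac1\Gamma\sum_jp_j\xi_j\Gamma_jN_j .
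\end{equation}

Set $c_3=c_1$. We fix $q$ and $z$ so that $\xi_1,\xi_2>0>\xi_3$ when $\Gamma_j=R(c_j)$. To see that this is possible, let $\chi=(R(c_1)-R(c_2))/(R(c_1)+R(c_2))$. The choice $z=(1,-1,2/\chi)$ and $q=(\frac12,\frac12,0)$ gives $\xi=(1-\chi,1+\chi,-1)$. Perturb $q$ slightly to a strictly positive probability vector with $\sum_jq_jz_j=0$. Then halve $z$, which keeps the stock positive and does not change $\xi$.

\medskip\noindent{\it Step 2: iteration.}
Fix an integer $k$, let $L\to\infty$, and put
\[
\rho=\frac{e^L}{\sqrt L},\qquad T=\frac L\rho,\qquad h=\log\log L,\qquad t_l=\frac{lh}\rho\quad(0\le l\le k).
\]
Let $\mathcal N_l$ be the set of real numbers $u$ with the following property. For every $\bar c>0$ there are markets on $[t_l,T]$, indexed by $L$ and starting with a deterministic phase, such that at wealth $1$
\[
\rho e^{\rho t_l}(Y,Q)\to(w(\bar c),\psi(\bar c)),\qquad \frac N{Te^{-L}}\to u .
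\]

By Lemma \ref{smooth}, a phase can start from wealth $1$, end at any prescribed marginal value, and have consumption $\bar c$ outside an arbitrarily small set. For each $L$ we make that set so small that it does not affect these limits. The contribution of such a phase to $N$ is negligible, since
\[
\int_0^\infty te^{-\rho t}dt=\rho^{-2}=Te^{-L}/\sqrt L .
\]
The contribution of final wealth to $\rho e^{\rho t_k}(Y,Q)$ is negligible too, since $\rho e^{kh-L}=(\log L)^k/\sqrt L\to0$. A single phase on $[t_k,T]$, with any fixed $c(T)$, therefore shows that $\mathcal N_k$ contains every value of $\psi$.

Let $u,u'\in\mathcal N_{l+1}$. Take the three markets that correspond to $(c_1,u)$, $(c_2,u)$ and $(c_3,u')$, and join them by a switch at $t_{l+1}$. Then $\Gamma_j\to R(c_j)$, and the $p_j$ tend to positive limits proportional to $q_j/w(c_j)$. By \eqref{glue},
\[
\frac N{Te^{-L}}\to A_+u-A_-u',
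\]
where $A_+,A_->0$ depend only on $U,q,z,c_1,c_2$. Also $Y$ and $Q$ are $O(e^{-\rho t_{l+1}}/\rho)$. Put in front a phase on $[t_l,t_{l+1}]$ with level $\bar c$. By \eqref{add}, and because $h\to\infty$, we obtain $A_+u-A_-u'\in\mathcal N_l$.

Start from two distinct values $u,u'$ of $\psi$, and apply $k$ times the map
\[
(u,u')\mapsto(A_+u-A_-u',\ A_+u'-A_-u).
\]
It multiplies the difference of the two entries by $A_++A_-$ and their sum by $A_+-A_-$. For large $k$, the difference exceeds the sum in absolute value, so one entry is negative. Thus $\mathcal N_0$ contains a negative number, and $N<0$ for large $L$.

The resulting market has $3^k$ scenarios. Using $q$ at every switch gives an equivalent martingale measure, so Assumption \ref{AM} holds.\hfill$\square$

\subsection{D. Proof of Lemma \ref{system}}

Fix a proportional strategy. By homogeneity, its expected utility from $(t,x,i)$ at the rate $\rho_k$ is $g_{ki}(\tau)U(x)$, plus a term free of $x$ if $\gamma=0$. Here $g_{ki}$ is positive and $C^1$. By It\^o's formula, a deviation to $(\pi,C)$ on $[t,t+\epsilon]$, started in state $k$, gains
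\[
\epsilon x^\gamma\big[\mathcal H(\pi,C)-\mathcal H(\pi_k,C_k)\big]+o(\epsilon),\qquad
\mathcal H(\pi,C)=U(C)+g_{kk}\Big(\mu\pi-C-\frac{1-\gamma}2\sigma^2\pi^2\Big).
\]
So the strategy is subgame perfect if and only if $(\pi_k,C_k)$ always maximizes $\mathcal H$. This gives the stated formulas. For that portfolio,
\[
g_{ki}(\tau)=\E\Big[\int_0^\tau e^{-\rho_ks}M(s)\,C_{J(s)}(\tau-s)^\gamma ds+e^{-\rho_k\tau}M(\tau)\ \Big|\ J(0)=i\Big],
\]
where $M(s)=\exp\int_0^s(\beta-\gamma C_{J(u)}(\tau-u))\,du$. By the Feynman--Kac formula this is equivalent to \eqref{ode}. It also shows that $g_{ki}\ge g_{li}$ when $\rho_k\le\rho_l$.

The system \eqref{ode} has a unique local positive solution, and it remains to bound it. Let $\rho_l$ be the largest rate. Since $C_i^\gamma=C_ig_{ii}$ and $g_{li}\le g_{ii}$, we have $C_i^\gamma-\gamma C_ig_{li}\ge0$. Hence $g_{ki}\ge g_{li}\ge e^{(\beta-\rho_l)\tau}$, and the $C_i$ are bounded above on $[0,T]$. At a largest entry of $g$, the sum in \eqref{ode} is nonpositive and the other terms are at most a constant times that entry. Gronwall's inequality gives an upper bound, so the solution exists on $[0,T]$. Neither bound depends on $\Lambda$.\hfill$\square$

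\subsection{E. Proof of Theorem \ref{chain}}

\noindent{\it Sufficiency.}
Assume (b), and let $k=i+1$. Consider a time at which $g_{ii}=g_{kk}=g$. Then $C_i=C_k$, and \eqref{ode} gives
\[
\dot g_{ii}-\dot g_{kk}=(\rho_k-\rho_i)g+\lambda_{ik}(g_{ik}-g_{kk})+\lambda_{ki}(g_{ii}-g_{ki})+\sum_{j\ne i,k}\lambda_{ij}(g_{ij}-g_{kj}).
\]
The first term is positive, and the others are nonnegative by Lemma \ref{system}. Thus $g_{ii}-g_{kk}$ vanishes at $\tau=0$ and has a positive derivative at each of its zeros. It is therefore positive for $\tau>0$, which means $C_i<C_k$.

\medskip\noindent{\it Necessity.}
Let $\gamma\ne0$ and fix $i<n$. Begin with rates that are strictly increasing except that $\rho_i=\rho_{i+1}$. Then $g_{ij}=g_{i+1,j}$ for all $j$.

Put $\Phi(C,g)=C^\gamma-\gamma Cg$. As a function of $C$, it has a critical point at $g^{-1/(1-\gamma)}$. Denote the critical value by $\Phi^*(g)$. Let $f$ solve Merton's equation $\dot f=\Phi^*(f)+(\beta-\rho_i)f$ with $f(0)=1$, and put $e_j=g_{ij}-f$. Then
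\begin{equation}\label{err}
\dot e_j=\delta_j+O(|e_j|)+\sum_l\lambda_{jl}e_l,\qquad \delta_j\triangleq\Phi(C_j,g_{ij})-\Phi^*(g_{ij}).
\end{equation}
By \eqref{ode},
\[
C_j-g_{ij}^{-1/(1-\gamma)}=\frac{\rho_j-\rho_i}{1-\gamma}\,\tau+o(\tau).
\]
Since $\Phi_{CC}(1,1)=\gamma(\gamma-1)$, Taylor's formula and then \eqref{err} give
\[
\delta_j=-\frac{\gamma(\rho_j-\rho_i)^2}{2(1-\gamma)}\tau^2+o(\tau^2),\qquad
e_j=-\frac{\gamma(\rho_j-\rho_i)^2}{6(1-\gamma)}\tau^3+o(\tau^3).
\]
For $j\in\{i,i+1\}$, the term $\delta_j$ vanishes identically. Integrating \eqref{err} once more for these two states yields
\begin{equation}\label{four}
C_{i+1}-C_i=\frac{\gamma D_i}{24(1-\gamma)^2}\,\tau^4+o(\tau^4),\qquad
D_i\triangleq\sum_{l\ne i,i+1}(\lambda_{i+1,l}-\lambda_{il})(\rho_l-\rho_i)^2 .
\end{equation}

If (b) fails at $i$, then $D_i$ is a nonzero polynomial in the rates, and we can choose them so that $D_i\ne0$. For every $\gamma$ with $\gamma D_i<0$, \eqref{four} gives $C_{i+1}(\tau)<C_i(\tau)$ at some small $\tau$. By continuous dependence, this persists when $\rho_{i+1}$ is raised slightly, and then the rates are strictly ordered.

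For an irreducible birth-death chain with $n\ge3$,
\[
D_1=\lambda_{23}(\rho_3-\rho_1)^2>0,\qquad D_{n-1}=-\lambda_{n-1,n-2}(\rho_{n-2}-\rho_{n-1})^2<0 .
\]
So $i=1$ serves for $\gamma<0$, and $i=n-1$ serves for $\gamma>0$.

\medskip\noindent{\it Unbounded reversal.}
Let $n=3$. Take $k=1$ if $\gamma>0$, and $k=2$ if $\gamma<0$. Let the only transition be from $k$ to $3$, at rate $\lambda$. The other one of the states $1,2$ is absorbing, so its consumption rate does not depend on $\lambda$ or $\rho_3$.

State $3$ is absorbing as well. With $\omega=(\rho_3-\beta)/(1-\gamma)$, solving \eqref{ode} there gives
\[
\frac1{C_3(\tau)}=\int_0^\tau e^{-\omega s}ds+e^{-\omega\tau},\qquad
g_{k3}(\tau)=C_3(\tau)^\gamma\Big(\int_0^\tau e^{(\beta-\rho_k-\gamma\omega)s}ds+e^{(\beta-\rho_k-\gamma\omega)\tau}\Big).
\]
As $\rho_3\to\infty$ we have $C_3(\tau)\sim\omega$. So $g_{k3}(\tau)$ tends to $0$ if $\gamma>0$, and to $\infty$ if $\gamma<0$.

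For fixed $\rho_3$, the bounds of Appendix D give $\dot g_{kk}-\dot g_{k3}=-\lambda(g_{kk}-g_{k3})+O(1)$, uniformly in $\lambda$. Hence $g_{kk}\to g_{k3}$ as $\lambda\to\infty$. We can thus make $C_1(\tau)$ arbitrarily large if $\gamma>0$, and $C_2(\tau)$ arbitrarily small if $\gamma<0$. Giving all other transitions small positive rates makes the chain irreducible and changes the ratio arbitrarily little.\hfill$\square$

\end{document}
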